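# Nonparametric Adaptive Learning with Small Bandwidths: Divergence and Level-$k$ Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and White study kernel learning in a function-space version of Bray's market, with bandwidths of order $t^{-\delta}$, $\delta<1/4$. We find how far the exponent can be raised. We assume i.i.d. fundamentals with a positive Lipschitz density, bounded nondegenerate i.i.d. noise, and a compactly supported kernel whose window has volume of order $t^{-\delta}$. For $\delta<1$ learning converges in norm. For $\delta>1$ weighted averages of the belief grow in probability like $\exp\{(1+o(1))(\log\log t)^2/(2\log\delta)\}$, although the expected belief converges to equilibrium. The small-gain limit then differs from the mean ODE, and for $\delta\ge2$ it solves a pantograph equation. A second rule, normalized by a consistent density estimate, converges against continuous test functions to the level-$k$ belief when $k-1<1/(\delta-1)<k$. The endpoint $\delta=1$ is not treated.

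## 1. INTRODUCTION

When agents learn a function from data that their own beliefs help to generate, estimation errors return as part of later observations. Chen and White (CW) (1994) analyze such systems as stochastic approximation procedures with feedback in a Banach or Hilbert space. They compare the recursion with its mean ordinary differential equation (ODE) and conclude that it converges almost surely in the weak topology. Their first application is a nonparametric version of Bray's (1982) market, in which agents use a kernel with bandwidth of order $t^{-\delta}$, $0<\delta<1/4$.

One might expect a conclusion in the weak topology to need no lower bound on the bandwidth at all. Integrating against a test function removes the large pointwise variance of a narrow kernel, and the mean ODE does not involve the bandwidth. Indeed, a recursive kernel density estimator from i.i.d. data converges against continuous test functions however fast its bandwidth shrinks.

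Existing results do not decide the matter. Without feedback, CW's rule is the regression estimator of Révész (1977). Both Révész and Mokkadem, Pelletier and Slaoui (2009) obtain its rates of convergence for bandwidths with $th_t\to\infty$. Cattaneo, Crump and Jansson (2014) develop distribution theory for much smaller bandwidths, but their statistic involves only pairs of observations. A learning recursion involves chains of observations of every length. We know of no earlier description of its limiting behavior when a new kernel window typically contains no past observation.

In this paper we give such a description. We take i.i.d. fundamentals in $d$ dimensions, bounded nondegenerate noise, and a compactly supported kernel with $h_t^d=t^{-\delta}$. Under the regularity conditions of section 2, the critical exponent is $\delta=1$. Below it, CW's rule converges almost surely in norm. Above it, for every nonzero continuous test function $\varphi$,

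$$\frac{\log|\langle\theta_t,\varphi\rangle|}{(\log\log t)^2}\to\frac1{2\log\delta}\quad\text{in probability},$$

even though $E\theta_t$ converges to the rational expectations equilibrium (REE). This is our main result. We also identify the path that replaces the solution of the ODE when the gain is small.

CW propose a second rule, which divides by an estimate of the density of fundamentals. We study it with an estimate that is uniformly consistent at a polynomial rate. Without feedback, this rule is consistent against continuous test functions for every $\delta>1$. With feedback, it performs exactly $\lceil1/(\delta-1)\rceil$ rounds of the expectations iteration, unless $\delta=1+1/k$ for an integer $k$, in which case it does not converge. Level-$k$ beliefs, which Nagel (1995) and others attribute to limited reasoning, thus arise here from sparse data.

Two ingredients of the proofs are borrowed. The thresholds $t^{k+1}h_t^{kd}\asymp1$ are those for clusters of $k+1$ points in random geometric graphs (Penrose, 2003, chapter 3). Computing moments only along paths that stay above a barrier is standard for branching processes (Bramson, 1978). The additional difficulty here is that the relevant chains have unbounded length and enter with alternating signs.

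Section 2 describes the model. Section 3 gives the threshold and the rate of divergence, section 4 the small-gain limit, and section 5 the level-$k$ limits. Section 6 summarizes, and the proofs are in a mathematical appendix.

## 2. THE MODEL AND TWO LEARNING METHODS

Fundamentals take values in $D=[-1,1]^d$. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(D)$. Agents enter period $t\ge1$ with a forecast function $\theta_{t-1}$, and the market clears at

$$p_t=a(X_t)+b\,\theta_{t-1}(X_t)+u_t .$$

ASSUMPTION A.1: $\{X_t\}$ is i.i.d. with a density $f$ on $D$ that is Lipschitz continuous and strictly positive on $D$. The sequence $\{u_t\}$ is i.i.d., bounded and independent of $\{X_t\}$, with zero mean and positive variance.

ASSUMPTION A.2: $a$ is Lipschitz continuous on $D$, and $0\le b<1$.

The REE is $\theta_o=a/(1-b)$, the fixed point of the expectations map $\theta\mapsto a+b\theta$. The next assumption describes the smoothing.

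ASSUMPTION A.3: $K$ is an even, Lipschitz continuous, compactly supported probability density on $\mathbb R^d$ with $K(0)>0$. The bandwidth satisfies $h_t^d=t^{-\delta}$ for some $\delta>0$.

A constant factor in $h_t$ can be absorbed into $K$. Put $K_t(x)=h_t^{-d}K((x-X_t)/h_t)$. Both methods start from $\theta_0=0$.

Method 1: For a gain constant $\gamma>0$,

$$\theta_t(x)=\theta_{t-1}(x)+\gamma t^{-1}K_t(x)\,[\,p_t-\theta_{t-1}(x)\,].$$

Method 2:

$$\theta_t(x)=\theta_{t-1}(x)+t^{-1}[\,K_t(x)\,p_t/\hat f_t(x)-\theta_{t-1}(x)\,].$$

ASSUMPTION A.4 (Method 2 only): $\hat f_t(x)$ is a measurable function of $(x,X_1,\ldots,X_{t-1})$ lying between two positive constants. For some $\rho>0$, $\sup_D|\hat f_t-f|=O(t^{-\rho})$ almost surely.

For $d=1$ and $\gamma=1$, Method 1 is exactly the rule of CW's Proposition 6.1. When $b>0$, our assumptions imply all hypotheses of that proposition other than its bandwidth condition.

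Method 2 differs from CW's version in one respect. They estimate $f$ with the same bandwidth $h_t$, which for $\delta>1$ would mean dividing by an inconsistent estimate. Assumption A.4 lets agents know $f$, or estimate it with a separate, conventional bandwidth.

## 3. CONVERGENCE AND DIVERGENCE OF THE BASIC ALGORITHM

We first record the range in which learning succeeds. The argument is a standard supermartingale estimate.

THEOREM 3.1: Suppose A.1 - A.3 hold, together with A.4 for Method 2.

(i) If $\delta<1$, then $\|\theta_t-\theta_o\|\to0$ almost surely under either method.

(ii) Under Method 1, $\|E\theta_t-\theta_o\|\to0$ for every $\delta>0$.

Part (ii) shows that the mean path is stable for every exponent. The sample paths are not.

THEOREM 3.2: Given A.1 - A.3 with $\delta>1$, consider Method 1 with any $\gamma>0$. Let $\varphi$ be continuous on $D$ and not identically zero. Then, as $t\to\infty$,

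$$\frac{\log|\langle\theta_t,\varphi\rangle|}{(\log\log t)^2}\to\frac1{2\log\delta}\quad\text{in probability},$$

and the upper limit of this ratio equals $1/(2\log\delta)$ almost surely. In particular, $\{\langle\theta_t,\varphi\rangle\}$ is almost surely unbounded.

Remark 3.3:

(a) CW's condition (6.1.4) is printed as the upper bound $h_t=O((t+1)^{-\delta})$ with $\delta<1/4$, while their proof also uses a lower bound on $h_t$. Theorem 3.2 shows that some lower bound is indispensable. Under our assumptions the exponent $1/4$ can be raised to $1$ and no further. CW also allow dependent fundamentals and kernels of unbounded support, which Theorem 3.1 does not cover.

(b) The constant $1/(2\log\delta)$ does not depend on $a$, $b$, $f$, $K$ or $\gamma$. The case $b=0$ is a statement about the Révész estimator itself.

(c) Since $\sum h_t^d<\infty$, the belief at any fixed $x$ is almost surely revised only finitely often. The divergence is carried by increasingly tall and narrow spikes.

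(d) Informally, the mechanism is as follows. The observation at date $s$ leaves a spike of volume about $s^{-\delta}$. In the mean dynamics its correction begins at once. On a sample path, nothing happens until another observation lands on the spike, around date $s^\delta$. Each correction is a narrower spike that waits in the same way, so the $m$-th round begins near date $s^{\delta^m}$. About $\log\log t/\log\delta$ rounds have begun by date $t$, and their alternating contributions no longer cancel.

## 4. THE SMALL-GAIN LIMIT

The mean ODE of Method 1 is $\dot\theta=\lambda(\theta_o-\theta)$, where $\lambda(x)=(1-b)f(x)$. In the time scale $T=\gamma\log t$, its solution from zero is $\theta_o[1-e^{-\lambda T}]$. Stochastic approximation ordinarily follows this solution over bounded intervals of $T$ as $\gamma\to0$. To describe what happens when $\delta>1$, define

$$\nu_m=\operatorname{vol}\Big\{0\le z_1\le\cdots\le z_m\le1:\ z_i\ge(\delta-1)\sum_{l<i}z_l\ \text{ for all } i\Big\},\qquad \Phi_\delta(z)=1+\sum_{m\ge1}\nu_mz^m .$$

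We have $\nu_m\le1/m!$, with equality exactly when $(m-1)(\delta-1)\le1$. Hence $\Phi_\delta$ is entire and differs from the exponential function for every $\delta>1$.

THEOREM 4.1: Given A.1 - A.3 with $\delta>1$, consider Method 1 and put $\vartheta(T)=\theta_o[1-\Phi_\delta(-\lambda T)]$.

(i) For each $T>0$ and each continuous $\varphi$,

$$\langle\theta_{\lfloor\exp(T/\gamma)\rfloor},\varphi\rangle\to\langle\vartheta(T),\varphi\rangle\quad\text{in probability as }\gamma\to0 .$$

(ii) If $\delta\ge2$, then $\vartheta(0)=0$, $\dot\vartheta(0)=\lambda\theta_o$, and

$$\ddot\vartheta(T)=-\frac{\lambda}{\delta-1}\,\dot\vartheta(T/\delta).$$

Remark 4.2: The ODE would give $\ddot\vartheta(T)=-\lambda\dot\vartheta(T)$. In (ii) the velocity instead solves a pantograph equation, whose delay is proportional to elapsed time (Kato and McLeod, 1971). Its solution is a rescaling of the deformed exponential $\sum_n\delta^{-n(n-1)/2}z^n/n!$. This function has infinitely many zeros, all negative and simple (Morris, Feldstein and Bowen, 1972; see Wang and Zhang, 2018). Thus, for $\delta\ge2$, the limiting belief reverses direction infinitely often wherever $\theta_o(x)\ne0$.

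## 5. THE NORMALIZED ALGORITHM AND LEVEL-$k$ BELIEFS

Under Method 2 the belief decays everywhere at every date, so one observation affects another only through the price. This isolates the role of feedback. Define the *level-$k$ belief* as the $k$-th iterate of the expectations map from zero:

$$\theta^{(k)}=(1+b+\cdots+b^{k-1})\,a=(1-b^k)\,\theta_o .$$

THEOREM 5.1: Given A.1 - A.4 with $\delta>1$, consider Method 2 and let $k=\lceil1/(\delta-1)\rceil$.

(i) Suppose $1/(\delta-1)$ is not an integer, or $b=0$. Then almost surely $\langle\theta_t,\varphi\rangle\to\langle\theta^{(k)},\varphi\rangle$ for all continuous $\varphi$.

(ii) Suppose $\delta=1+1/k$ and $b>0$. Then for each continuous $\varphi$ not identically zero, $\langle\theta_t,\varphi\rangle$ almost surely has no finite limit.

Remark 5.2:

(a) The convergence in (i) is weak convergence of the signed measures $\theta_t(x)\,dx$. We do not claim weak convergence in $L_2(D)$.

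(b) When $b=0$ the limit is $\theta_o$ for every $\delta>1$. When $b>0$ and $a\not\equiv0$, no $\delta>1$ leads to the REE. For this rule the failure is due entirely to feedback.

(c) These exponents can arise from ordinary bandwidths in several dimensions. The choice $h_t=t^{-1/5}$, which lies in CW's range, gives $\delta=d/5$. With $b>0$, Method 2 then reaches the REE for $d\le4$, level 3 for $d=7$, level 2 for $d=8,9$, and level 1 for $d\ge11$. It does not converge for $d=6$ or $d=10$.

## 6. SUMMARY

Under our assumptions, kernel learning in Bray's market converges in norm when the window volume is $t^{-\delta}$ with $\delta<1$. Passing to the weak topology does not extend this to any $\delta>1$. In that range Method 1 diverges at an explicit rate, despite a stable ODE and a convergent mean. Method 2 with feedback either stops at a finite level of the expectations iteration or fails to converge.

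We have not treated $\delta=1$, where we expect the behavior of Method 1 to depend on the kernel and the gain. The critical exponent for near epoch dependent fundamentals also remains open. Since that class contains the i.i.d. case, Theorem 3.2 shows that it is at most one.

## 7. MATHEMATICAL APPENDIX

Definitions and Notations:

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the model, on $\varphi$ and on fixed auxiliary parameters. They may depend on $\gamma$, except in the proof of Theorem 4.1. We set $f=0$ off $D$, write $\|\cdot\|_1$ for the norm of $L_1(\mathbb R^d)$, and choose $r_0$ so that $K$ vanishes outside the ball of radius $r_0$. Put

$$\varepsilon=\delta-1,\quad v_j=j^{-\delta},\quad y_j=a(X_j)+u_j,\quad \tau=\log t,\quad \ell=\log\tau .$$

For $\varphi\not\equiv0$, let $B$ be a closed ball in the interior of $D$ on which $\varphi$ has no zero. Fix $\eta>0$ such that $\sup_xP(|u_1-x|\le\eta)\le1-\eta$.

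We use two classical results.

*Robbins and Siegmund (1971).* Suppose nonnegative adapted sequences satisfy $E[Z_{t+1}|\mathcal F_t]\le(1+\alpha_t)Z_t+\beta_t-\zeta_t$, with $\sum(\alpha_t+\beta_t)<\infty$ a.s. Then $Z_t$ converges and $\sum\zeta_t<\infty$ a.s.

*Kolmogorov - Rogozin inequality (Rogozin, 1961).* If independent variables $\xi_1,\ldots,\xi_n$ satisfy $\sup_xP(|\xi_i-x|\le r)\le1-\eta$, then $\sup_xP(|\sum\xi_i-x|\le r)\le C(n\eta)^{-1/2}$ with an absolute constant $C$.

PROOF OF THEOREM 3.1: Let $\bar K_t(x)=h_t^{-d}K(x/h_t)$ and $f_t=\bar K_t*f$. Since $K(0)>0$, we have $c\le f_t\le C$ on $D$ for large $t$.

For Method 1 put $e_t=\theta_t-\theta_o$ and write $e=e_{t-1}$. Then $e_t=e+\gamma U_t/t$, where

$$U_t=K_t\,[\,u_t+\theta_o(X_t)-\theta_o+b\,e(X_t)-e\,].$$

Given the past $\mathcal F_{t-1}$, the mean of $U_t$ is $\bar U_t=b\bar K_t*(fe)-f_te+\beta_t$, where $\beta_t$ is nonrandom and $|\beta_t|\le Ch_t$. The inequality $2e(x)e(y)\le e(x)^2+e(y)^2$, the symmetry of $K$ and the Lipschitz property of $f$ give

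$$\langle e,\bar K_t*(fe)\rangle\le\int_D(f_t+Ch_t)e^2 .$$

Hence $\langle e,\bar U_t\rangle\le-c\|e\|^2+Ch_t(1+\|e\|^2)$. Also $E[\|U_t\|^2|\mathcal F_{t-1}]\le Ct^\delta(1+\|e\|^2)$. For large $t$, therefore,

$$(a.1)\quad E[\|e_t\|^2|\mathcal F_{t-1}]\le(1-c/t)\|e_{t-1}\|^2+\alpha_t(1+\|e_{t-1}\|^2),$$

with $\alpha_t=C(t^{\delta-2}+h_t/t)$. If $\delta<1$, then $\sum\alpha_t<\infty$. By Robbins and Siegmund, $\|e_t\|^2$ converges and $\sum\|e_t\|^2/t<\infty$, so the limit is zero.

Since $\bar U_t$ is affine in $e$ and $\|\bar U_t\|\le C(1+\|e\|)$, the nonrandom sequence $Ee_t$ satisfies (a.1) with $t^{-2}$ in place of $t^{\delta-2}$. This proves (ii).

For Method 2 put $e_t=f(\theta_t-\theta_o)$ and $d_t=\sup_D|\hat f_t-f|$. Now $e_t=e+U_t/t$, with the same second moment bound and with

$$\bar U_t=(f/\hat f_t)\,\bar K_t*(f\theta_o+be)-f\theta_o-e .$$

Convolution with $\bar K_t$ is an $L_2$ contraction, and $\|\bar K_t*(f\theta_o)-f\theta_o\|\le Ch_t^{1/2}$. Thus

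$$\langle e,\bar U_t\rangle\le-(1-b)\|e\|^2+C(d_t+h_t^{1/2})(1+\|e\|^2).$$

So (a.1) holds with $\alpha_t=C[t^{\delta-2}+(d_t+h_t^{1/2})/t]$, which is predictable and a.s. summable when $\delta<1$. □

Chains:

From now on $\delta>1$. A *chain* of length $m\ge0$ with *root* $s\ge0$ is a sequence of integers $J=(j_1,\ldots,j_m)$ with $s=j_0<j_1<\cdots<j_m$. We write $J\le t$ if $j_m\le t$. The root $0$ is fictitious: we set $K_0\equiv1$ and $v_0=1$, and take $X_0$ constant. We write $E_s$ for expectation given $X_s$.

The chain is *linked* if $|X_{j_i}-X_{j_{i-1}}|\le2r_0h_{j_{i-1}}$ for every $i$ with $j_{i-1}\ge1$. Define

$$\omega(J)=\prod_{i=1}^m\frac1{j_i},\qquad N_i(J)=\prod_{l=1}^ij_lv_{j_{l-1}}=\frac{v_s\,j_i}{(j_1\cdots j_{i-1})^\varepsilon}\quad(i\ge1),\qquad N_0=1,$$

$$W(J)=\omega(J)\prod_{i=1}^mK_{j_{i-1}}(X_{j_i}),\qquad M(J)=\frac{1(J\text{ is linked})}{N_m(J)} .$$

Given $X_s$, the probability that $J$ is linked is at most $C^m\prod_iv_{j_{i-1}}=C^mN_m(J)\,\omega(J)$. Hence

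$$(a.2)\quad 0\le W(J)\le C^mM(J),\qquad E_sM(J)\le C^m\omega(J).$$

For fixed $j_1,\ldots,j_{m-1}$, the ratio $q=N_m/j_m$ does not depend on $j_m$. At most $x/q$ values of $j_m$ give $N_m\le x$, and each gives a linked chain with probability at most $C^mq/(j_1\cdots j_{m-1})$. Thus, for $m\ge1$,

$$(a.3)\quad E_s\,\#\{\text{linked }J\le t\text{ of length }m:\ N_m(J)\le x\}\le C^mx(1+\tau)^{m-1}.$$

Suppose $s\ge1$ and $F_-\le f\le F$ on the ball of radius $(2m+1)r_0h_s$ about $X_s$, where $F_-\ge0$ and $F$ may depend on $X_s$. Integrating out $X_{j_m},\ldots,X_{j_1}$ in turn gives

$$(a.4)\quad F_-^m\,\omega(J)\le E_sW(J)\le F^m\omega(J).$$

For root $0$, fixed $m$ and bounded measurable $\chi$, apply (a.4) with root $j_1$ and use dominated convergence. Uniformly in $j_2,\ldots,j_m$,

$$(a.5)\quad E[\chi(X_{j_1},u_{j_1})W(J)]/\omega(J)\to E[\chi(X_1,u_1)f(X_1)^{m-1}]\quad\text{as }j_1\to\infty .$$

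We may run Method 1 on all of $\mathbb R^d$ without changing its values on $D$. With $L_j\psi=K_j[\psi-b\psi(X_j)]$, it reads $\theta_t=(I-\gamma L_t/t)\theta_{t-1}+\gamma y_tK_t/t$. Iteration gives

$$(a.6)\quad \theta_t=\sum_{s=1}^t\frac{\gamma y_s}{s}R_{s,t},\qquad R_{s,t}=\sum_{J\le t,\ \text{root }s}(-\gamma)^m\omega(J)\psi_J,\qquad\psi_J=L_{j_m}\cdots L_{j_1}K_s .$$

The function $\psi_J$ vanishes unless $J$ is linked. Since $\|L_j\psi\|_\infty\le C\|\psi\|_\infty/v_j$ and $\|L_j\psi\|_1\le2\|\psi\|_\infty$, we have $\omega(J)\|\psi_J\|_1\le C^mM(J)$. Regarding $(s,j_1,\ldots,j_m)$ as a chain with root $0$, we obtain

$$(a.7)\quad\|\theta_t\|_1\le Y_t(C),\qquad\text{where }\ Y_t(A)=\sum_{J\le t,\ \text{root }0,\ m\ge1}A^mM(J).$$

LEMMA A.1: (i) Let $0<\varepsilon'<\varepsilon$. Almost surely there is a finite $s_0$ such that every linked chain with root $0$ and $j_1>s_0$ satisfies $j_i>(j_1\cdots j_{i-1})^{\varepsilon'}$ for $2\le i\le m$.

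(ii) For every $A\ge1$, $\limsup_t\ell^{-2}\log Y_t(A)\le1/(2\log\delta)$ almost surely.

Proof: (i) Count the linked chains with $j_1>s$ whose last index violates the inequality. For given $j_1,\ldots,j_{m-1}$ there are at most $(j_1\cdots j_{m-1})^{\varepsilon'}$ such last indices. The expected count is therefore at most

$$\sum_{m\ge2}\Big(C\sum_{j>s}j^{\varepsilon'-\delta}\Big)^{m-1}.$$

This tends to zero as $s\to\infty$, because $\delta-\varepsilon'>1$. Initial segments of linked chains are linked, so (i) follows.

(ii) Call a chain *spread* if it satisfies the inequalities in (i), and let $Y_t'$ be the part of $Y_t(A)$ due to spread chains. Put $\delta'=1+\varepsilon'$. For a spread chain $J\le t$, the sums $S_i=\sum_{l\le i}\log j_l$ satisfy $S_i\ge\delta'S_{i-1}$ and $S_m\le(1+1/\varepsilon')\tau$. Hence $\log j_i\le C\tau(\delta')^{i-m}$. Since $S_2\ge\log2$, also $m\le C\ell$. By (a.2),

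$$EY_t'\le e^{C\ell}\prod_{i\ge0}\big(1+C\tau(\delta')^{-i}\big)=\exp\{\ell^2/(2\log\delta')+O(\ell)\}.$$

Apply Markov's inequality and the Borel - Cantelli lemma along $t=\lfloor\exp(e^n)\rfloor$. Since $Y_t'$ is nondecreasing, a bound of the same form holds for $Y_t'$ almost surely.

Split any linked chain into its entries up to $s_0$ and its remaining entries. The second part is spread by (i), and joining the two parts multiplies $M$ by at most $s_0^\delta$. So

$$Y_t(A)\le s_0^\delta\,(1+Y_{s_0}(A))(1+Y_t').$$

Now let $\varepsilon'\uparrow\varepsilon$ along a sequence. □

LEMMA A.2: Let $\mathcal J$ be a finite family of chains with root $s\ge0$ and length $m\ge1$, such that $N_i(J)\ge N$ for $1\le i\le m$. Suppose that for each initial segment $(j_1,\ldots,j_l)$, $1\le l\le m$, the sum of $\prod_{i>l}j_i^{-1}$ over its completions in $\mathcal J$ is at most $H$. Let $Z_J$ be a function of $X_s$ and $(X_j,u_j)_{j\in J}$ with $|Z_J|\le W(J)$. Then

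$$\operatorname{Var}\Big(\sum_{\mathcal J}Z_J\,\Big|\,X_s\Big)\le C^m\frac HN\sum_{\mathcal J}\omega(J).$$

Proof: By taking positive and negative parts we may assume $Z_J\ge0$. Disjoint chains give conditionally independent terms. It therefore suffices to bound the sum of $E_s[W(J)W(J')]$ over intersecting pairs.

Fix $J$, and let $j_l'$ be the last entry of $J'$ that lies in $J$. Condition on $X_s$ and $(X_j)_{j\in J}$. To bound the probability that $J'$ is linked, first integrate out $X_{j_m'},\ldots,X_{j_{l+1}'}$, using the link of each to its predecessor. Then integrate out the $X_{j_i'}$ with $1\le i<l$ and $j_i'\notin J$ in increasing order, using only the link of each to its successor. With (a.2), this bounds the conditional mean of $W(J')$ by

$$\frac{C^m}{N_m(J')}\prod_{i>l}v_{j_{i-1}'}\prod_{1\le i<l,\ j_i'\notin J}v_{j_i'}=\frac{C^m}{N_l(J')}\prod_{i>l}\frac1{j_i'}\prod_{1\le i<l,\ j_i'\notin J}v_{j_i'} .$$

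The sum over completions contributes at most $H$. The initial segment is determined by its part inside $J$ and its part outside $J$. Summing the last product over initial segments therefore gives at most $2^m\prod_{j\ge1}(1+v_j)\le C2^m$. Finally, $E_sW(J)\le C^m\omega(J)$. □

The next lemma shows that $L_j\psi$ is close to $(1-b)\psi(X_j)K_j$ when successive dates are far apart.

LEMMA A.3: There is a constant $C_2$ such that, for every chain with root $s\ge1$ and every $F$ as in (a.4),

$$E_s\big\|\omega(J)\psi_J-(1-b)^mW(J)K_{j_m}\big\|_1\le\omega(J)\,[(1-b)F]^m\,[\pi(J)-1],$$

where $\pi(J)=\prod_{i=1}^m(1+C_2h_{j_i}/h_{j_{i-1}})$.

Proof: Write $L_j\psi=(1-b)\psi(X_j)K_j+K_j[\psi-\psi(X_j)]$. Let $\psi$ be nonrandom, Lipschitz and compactly supported. From $\|\psi(\cdot+z)-\psi\|_1\le|z|\,\|\nabla\psi\|_1$ and the product rule,

$$E\|K_j[\psi-\psi(X_j)]\|_1\le Ch_j\|\nabla\psi\|_1,\qquad E\|\nabla L_j\psi\|_1\le C(h_j^{-1}\|\psi\|_1+\|\nabla\psi\|_1).$$

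Let $\psi_0=\tilde\psi_0=K_s$, $\psi_i=L_{j_i}\psi_{i-1}$ and $\tilde\psi_i=(1-b)\tilde\psi_{i-1}(X_{j_i})K_{j_i}$. All these functions are supported in the ball on which $f\le F$. Put

$$\mu=(1-b)F,\quad r_i=h_{j_i}/h_{j_{i-1}},\quad e_i=E_s\|\psi_i-\tilde\psi_i\|_1,\quad q_i=h_{j_i}E_s\|\nabla\psi_i\|_1 .$$

Then $E_s\|\tilde\psi_i\|_1\le\mu^i$. For a fixed constant $C_0$ we have $e_0=0$, $q_0\le C_0$, and

$$e_i\le\mu e_{i-1}+C_0r_iq_{i-1},\qquad q_i\le C_0(\mu^{i-1}+e_{i-1}+r_iq_{i-1}).$$

Note that $\mu\ge\mu_0=(1-b)\min_Df$. Take $C_1=C_0\max(1,1/\mu_0)$ and $C_2=C_1\max(1,C_0/\mu_0)$, and let $\pi_i=\prod_{l\le i}(1+C_2r_l)$. Induction gives $e_i\le\mu^i(\pi_i-1)$ and $q_i\le C_1\mu^i\pi_i$. Since $\omega(J)\tilde\psi_m=(1-b)^mW(J)K_{j_m}$, the lemma follows. □

We now choose roots for which a single length dominates the alternating sum $R_{s,t}$. For large $t$, let $g$ be the largest integer with $g\delta^g\le\tau\ell^{-3/2}$, and put

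$$\Delta=\frac\tau{g\delta^g},\qquad\alpha=\frac{2\delta}{\varepsilon(\delta+1)},\qquad w_m=\varepsilon^{m-1}\delta^{(m-1)(m-2)/2},\qquad V=\frac{\Delta^{-\alpha}\tau^g}{g!\,w_g}.$$

Then $g=\ell/\log\delta+O(\log\ell)$, $\Delta\asymp\ell^{3/2}$, and

$$(a.8)\quad\log V=\ell^2/(2\log\delta)+O(\ell\log\ell).$$

Let $I_t$ be the set of integers $s$ with $0\le\log s-\alpha\Delta\log\Delta\le1$. For $s\in I_t$, let $\mathcal A_m$ consist of the chains $J\le t$ with root $s$ and length $m$ such that $N_i(J)>\tau^{-2i}$ for $1\le i\le m$. Let $\mathcal G\subset\mathcal A_g$ consist of those with $N_i(J)\ge\exp(\ell^{5/4})$ for $1\le i\le g$.

LEMMA A.4: The following hold as $t\to\infty$, uniformly for $s\in I_t$ and for $\Lambda$ in a compact subset of $(0,\infty)$.

(i) $\mathcal A_m$ is empty for $m>2g$, and $\sum_{m\ne g}\Lambda^{m-g}\sum_{\mathcal A_m}\omega\pi=o(V)$.

(ii) Both $\sum_{\mathcal A_g}\omega\pi$ and $\sum_{\mathcal G}\omega$ equal $(1+o(1))V$.

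(iii) $\mathcal G$ satisfies the completion condition of Lemma A.2 with $H=\Delta^\alpha V$.

Proof: *Coordinates.* Let $\sigma=z_0=\log s$. For $z\in\mathbb R^m$ put

$$n_i=z_i-\delta\sigma-\varepsilon\sum_{1\le l<i}z_l .$$

At the point $z_i=\log j_i$ we have $n_i=\log N_i(J)$. The map $z\mapsto n$ is triangular with unit Jacobian. From $z_{i+1}=\delta z_i+n_{i+1}-n_i$ for $i\ge1$, we obtain

$$(a.9)\quad z_m=\delta^m\sigma+\sum_{i=1}^mw_{m,i}n_i,\qquad w_{m,m}=1,\quad w_{m,i}=\varepsilon\delta^{m-1-i}\ \ (i<m).$$

Here $w_{m,i}\le\delta^{m-i}$ and $\prod_iw_{m,i}=w_m$. So the simplex $\{n_i\ge0,\ \sum_iw_{m,i}n_i\le T\}$ has volume $T^m/(m!\,w_m)$. Define

$$T_m^\pm=\max\{0,\ \tau-\delta^m\sigma\pm\delta^m\ell^{4/3}\},\qquad V_m^\pm=\frac{(T_m^\pm)^m}{m!\,w_m}\quad(m\ge1),\qquad V_0^+=1 .$$

Since $T_g^\pm/\tau=1-(\alpha\log\Delta+o(1))/g$, we have $V_g^\pm\sim V$.

Associate with $J$ the box $Q_J=\prod_i(\log(j_i-1),\log j_i]$. These boxes are disjoint, and the volume of $Q_J$ lies between $\omega(J)$ and $(1+1/s)^m\omega(J)$. On $Q_J$ we have $|n_i-\log N_i(J)|\le\delta i/s$.

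*Upper bounds.* Let $J\in\mathcal A_m$ with $m\ge1$. On $Q_J$ the variables $n_i'=n_i+3i\ell$ are nonnegative, and (a.9) gives

$$0\le\sum_iw_{m,i}n_i'\le\tau-\delta^m(\sigma-C\ell)\le T_m^+ .$$

Thus, if $\mathcal A_m$ is nonempty, then $m\le2g$ and $T_m^+\ge\delta^m\ell^{4/3}/2$. Also, on $Q_J$,

$$\pi(J)\le\prod_i\big(1+Ce^{-(\delta/d)|z_i-z_{i-1}|}\big).$$

Expand this product over subsets $S\subset\{1,\ldots,m\}$ and integrate over the simplex. For the term indexed by $S$, use the coordinates $z_i-z_{i-1}$ for $i\in S$ and $n_i'$ for $i\notin S$. The Jacobian is again one. Keep only the constraints $n_i'\ge0$ for $i\notin S$ and $\sum_{i\notin S}w_{m,i}n_i'\le T_m^+$. The term is then at most

$$\frac{C^{|S|}(T_m^+)^{m-|S|}}{(m-|S|)!\prod_{i\notin S}w_{m,i}}\le V_m^+\prod_{i\in S}\frac{Cm\,w_{m,i}}{T_m^+}.$$

Summing over $S$ gives, uniformly in $m$,

$$(a.10)\quad\sum_{\mathcal A_m}\omega\pi\le V_m^+\exp(C\ell^{-1/3}).$$

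This also holds trivially for $m=0$.

For $m\ge1$ with $T_m^+>0$,

$$\frac{V_{m+1}^+}{V_m^+}=\Big(\frac{T_{m+1}^+}{T_m^+}\Big)^m\frac{T_{m+1}^+}{(m+1)\,\varepsilon\,\delta^{m-1}} .$$

This is nonincreasing in $m$, because $T_{m+1}^+/T_m^+$ is nonincreasing and at most one. Put $\kappa=\varepsilon/(\delta+1)$. At $m=g-1$ the ratio is of exact order $\Delta^{1-\varepsilon\alpha/\delta}=\Delta^\kappa$. At $m=g$ it is of exact order $\Delta^{1-\varepsilon\alpha}=\Delta^{-\kappa}$. Also $V_1^+/V_0^+\sim\tau$. Hence

$$V_m^+\le(C\Delta^{-\kappa})^{|m-g|}V_g^+\quad\text{for all }m\ge0 .$$

With (a.10), this proves (i) and the upper bounds in (ii).

*Lower bound.* Now put $n_i'=n_i-2\ell^{5/4}$, and consider the simplex $\{n_i'\ge0,\ \sum_iw_{g,i}n_i'\le T_g^-\}$, of volume $V_g^-$. On it, (a.9) gives $z_g\le\tau$ and $z_i\ge\delta\sigma$ for $i\ge1$. Suppose a point of the simplex also satisfies

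$$(a.11)\quad n_i'\le\varepsilon z_i/2\qquad(1\le i<g).$$

Then $z_{i+1}-z_i=\varepsilon z_i+n_{i+1}'-n_i'\ge1$. So $j_i=\lceil e^{z_i}\rceil$ defines a chain in $\mathcal G$ whose box contains the point. It remains to show that (a.11) holds on a fraction $1-o(1)$ of the simplex.

A uniform point of the simplex can be written as $w_{g,i}n_i'=T_g^-\xi_i/\Xi$, where $\xi_1,\ldots,\xi_{g+1}$ are independent standard exponentials with sum $\Xi$. By (a.9),

$$z_i\ge\delta^{i-g}\Big(\delta^g\sigma+\sum_{l<i}w_{g,l}n_l'\Big).$$

Moreover $\delta^g\sigma/T_g^-\ge\alpha(\log\Delta)/g$. So, with $c_0=\varepsilon^2/(2\delta)$, condition (a.11) holds if $\Xi\ge g/2$ and

$$\xi_i\le c_0\Big(\frac\alpha2\log\Delta+\sum_{l<i}\xi_l\Big)\quad\text{for all }i<g .$$

The probability that this fails is at most

$$P(\Xi<g/2)+\Delta^{-c_0\alpha/2}\sum_{i\ge1}(1+c_0)^{1-i},$$

which tends to zero. Since $(1+1/s)^g\to1$, we get $\sum_{\mathcal G}\omega\ge(1-o(1))V$. This proves (ii).

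*Completions.* Fix $z_i=\log j_i$ for $i\le l$. The boxes of the completions in $\mathcal G$ lie in $\{n_i\ge0\ (i>l),\ \sum_{i>l}w_{g,i}n_i\le\tau\}$. This set has volume

$$\frac{\tau^{g-l}}{(g-l)!\prod_{i>l}w_{g,i}}\le\frac{\tau^g}{g!\,w_g}=\Delta^\alpha V,$$

because $g\,w_{g,i}\le\tau$ for all $i$. This proves (iii). □

PROOF OF THEOREM 3.2: By (a.7) and Lemma A.1(ii), the upper limit is at most $1/(2\log\delta)$ almost surely.

For the lower bound, take $s\in I_t$ and condition on $X_s=x\in B$. All estimates below are uniform in $s$ and $x$. Put $\Lambda=\gamma(1-b)f(x)$. For lengths $m\le2g$ we may use $F=f(x)+Cgh_s$ and $F_-=f(x)-Cgh_s$ in (a.4). Since $g^2h_s\to0$, both $F^m$ and $F_-^m$ equal $(1+o(1))f(x)^m$.

By (a.3), the probability that some linked $J\le t$ with root $s$ lies outside $\bigcup_m\mathcal A_m$ is at most

$$\sum_{m\ge1}C^m\tau^{-2m}(1+\tau)^{m-1}=o(1).$$

We may therefore restrict the sum $R_{s,t}$ in (a.6) to $\bigcup_m\mathcal A_m$. By (a.4) and Lemmas A.3 and A.4, each of the following changes has expected $L_1$ norm $o(\Lambda^gV)$:

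1. deleting all lengths $m\ne g$;
2. replacing $\omega(J)\psi_J$ by $(1-b)^gW(J)K_{j_g}$ on $\mathcal A_g$;
3. deleting $\mathcal A_g\setminus\mathcal G$.

Hence

$$\langle R_{s,t},\varphi\rangle=[-\gamma(1-b)]^g\sum_{\mathcal G}W(J)\langle K_{j_g},\varphi\rangle+o_P(\Lambda^gV).$$

On linked chains, $\langle K_{j_g},\varphi\rangle=\varphi(x)+o(1)$ uniformly. The sum $\sum_{\mathcal G}W(J)$ has mean $(1+o(1))f(x)^gV$. By Lemmas A.2 and A.4(iii), its variance is at most

$$C^g\Delta^\alpha V^2\exp(-\ell^{5/4})=o(f(x)^{2g}V^2),$$

since $g=O(\ell)$. Therefore

$$\langle R_{s,t},\varphi\rangle=(-\Lambda)^gV\,[\varphi(x)+o_P(1)].$$

Put $\beta_s=\gamma\langle R_{s,t},\varphi\rangle/s$ and $A_t=\exp\{\ell^2/(2\log\delta)-\ell^{7/4}\}$. By (a.8) and $\log s=O(\ell^{3/2}\log\ell)$,

$$\sup_{s\in I_t}P(X_s\in B,\ |\beta_s|<A_t)\to0 .$$

The size of $I_t$ tends to infinity, and $P(X_s\in B)>0$. By the law of large numbers and Markov's inequality, the number of $s\in I_t$ with $|\beta_s|\ge A_t$ tends to infinity in probability.

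The coefficients $\beta_s$ depend only on $\{X_j\}$. Given $\{X_j\}$, (a.6) expresses $\langle\theta_t,\varphi\rangle$ as a constant plus the sum of independent terms $\sum_{s\le t}\beta_su_s$. Apply the Kolmogorov - Rogozin inequality with $r=\eta A_t$ to the terms with $|\beta_s|\ge A_t$, conditioning on the others. This gives

$$P(|\langle\theta_t,\varphi\rangle|\le\eta A_t)\to0 .$$

Convergence in probability follows. It implies almost-sure convergence along a subsequence, which identifies the upper limit. □

PROOF OF THEOREM 4.1: (i) Let $t=\lfloor\exp(T/\gamma)\rfloor$, so that $\gamma\tau\to T$. Rewrite (a.6) as a sum over chains with root $0$:

$$\langle\theta_t,\varphi\rangle=\sum_{m\ge1}(-1)^{m-1}\gamma^m\sum_{J\le t,\ \text{length }m}y_{j_1}\,\omega(J)\,\langle L_{j_m}\cdots L_{j_2}K_{j_1},\varphi\rangle .$$

The term of $J$ has expected absolute value at most $(C\gamma)^m\omega(J)$. So length $m$ contributes at most $[C\gamma(1+\tau)]^m/m!$ in mean. This is summable uniformly in small $\gamma$, and it suffices to treat each $m$ separately.

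Put $z_i=(\log j_i)/\tau$, $z_0=0$ and $n_i=z_i-\varepsilon\sum_{l<i}z_l$, so that $N_i(J)=t^{n_i}$. The measure with mass $\tau^{-m}\omega(J)$ at each such point $z$ converges weakly to Lebesgue measure on $\{0\le z_1\le\cdots\le z_m\le1\}$.

Fix $\zeta>0$. By (a.3), with probability tending to one, no linked chain of length $m$ has $n_i\le-\zeta$ for some $i$. Let $\mathcal J$ be the family of chains with $n_i\ge\zeta$ and $z_i-z_{i-1}\ge\zeta$ for all $i$. The remaining chains lie in finitely many slabs of width $O(\zeta)$, and contribute $O(\zeta)+o(1)$ in mean absolute value.

On $\mathcal J$, the ratios $h_{j_i}/h_{j_{i-1}}$, $i\ge2$, tend to zero uniformly. Apply Lemma A.3 with root $j_1$ and $F=\max f$. Up to an error of mean absolute value $o(1)$, the contribution of $\mathcal J$ is

$$[-(1-b)]^{m-1}\gamma^m\sum_{\mathcal J}y_{j_1}W(J)\langle K_{j_m},\varphi\rangle .$$

Its variance tends to zero by Lemma A.2 with $N=t^\zeta$ and $H=(1+\tau)^m$. The factor $\langle K_{j_m},\varphi\rangle$ is bounded. On linked chains it differs from $\varphi(X_{j_1})$ by $o(1)$, uniformly for $X_{j_1}$ in compact subsets of the interior of $D$. By (a.4) and (a.5), each summand therefore has mean $\omega(J)[\langle af^m,\varphi\rangle+o(1)]$.

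Letting $\zeta\to0$, the contribution of length $m$ converges in probability to

$$[-(1-b)]^{m-1}T^m\nu_m\langle af^m,\varphi\rangle=-\nu_m\langle\theta_o(-\lambda T)^m,\varphi\rangle .$$

Summing over $m$ proves (i).

(ii) If $\varepsilon\ge1$, the inequalities $n_i\ge0$ already imply $0\le z_1\le\cdots\le z_m$. By (a.9) with $\sigma=0$, we get $\nu_m=1/(m!\,w_m)$. Hence

$$\Phi_\delta'(z)=\sum_{n\ge0}\delta^{-n(n-1)/2}\frac{(z/\varepsilon)^n}{n!},\qquad\Phi_\delta''(z)=\varepsilon^{-1}\Phi_\delta'(z/\delta).$$

Since $\dot\vartheta(T)=\lambda\theta_o\Phi_\delta'(-\lambda T)$, the assertion follows. □

PROOF OF THEOREM 5.1: All chains in this proof have root $0$ and positive length. Method 2 gives $t\theta_t=\sum_{j\le t}p_jK_j/\hat f_j$. Substituting repeatedly into $p_t=y_t+b\theta_{t-1}(X_t)$ yields

$$(a.12)\quad p_t=\sum_{J:\ j_m=t}b^{m-1}y_{j_1}\,j_1W(J)\,\Gamma(J),\qquad\Gamma(J)=\prod_{i=2}^m\frac{j_i}{(j_i-1)\hat f_{j_{i-1}}(X_{j_i})},$$

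where $c^m\le\Gamma(J)\le C^m$. Thus

$$(a.13)\quad\langle\theta_t,\varphi\rangle=\sum_{J\le t}b^{m-1}\frac{j_1}t\,y_{j_1}W(J)\,\Gamma(J)\,\langle K_{j_m}/\hat f_{j_m},\varphi\rangle .$$

(i) Suppose $(k-1)\varepsilon<1<k\varepsilon$. Choose $\varepsilon'<\varepsilon$ and $\zeta>0$ such that

$$(1-\zeta)k\varepsilon'>1\qquad\text{and}\qquad(k-1)\varepsilon<1-2\zeta .$$

Chains with $j_1\le t^{1-\zeta}$ contribute at most $t^{-\zeta}Y_t(C)$ in absolute value. This tends to zero almost surely by Lemma A.1(ii). For large $t$, a linked chain with $j_1>t^{1-\zeta}$ and length above $k$ would have $j_{k+1}>t^{(1-\zeta)k\varepsilon'}>t$, by Lemma A.1(i). So only the lengths $m\le k$ matter.

Fix $m\le k$. We claim that for bounded measurable $\chi$, almost surely,

$$(a.14)\quad\frac1t\sum_{J\le t,\ \text{length }m}j_1\,\chi(X_{j_1},u_{j_1})\,W(J)\to E[\chi(X_1,u_1)f(X_1)^{m-1}].$$

We may assume $0\le\chi\le1$. As above, we may discard the chains with $j_1\le t^{1-\zeta}$.

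Induction on $m$ gives $\sum j_1\omega(J)\sim t$, where the sum is over all $J\le t$ of length $m$. The discarded chains account for at most $t^{1-\zeta}(1+\tau)^m$ of this sum. By (a.5), the mean of the remaining part of (a.14) tends to the stated limit.

The remaining chains satisfy $N_i\ge t^{1-\zeta-(k-1)\varepsilon}\ge t^\zeta$. By Lemma A.2, the variance is at most $C(1+\tau)^{2m}t^{-\zeta}$. Chebyshev's inequality and the Borel - Cantelli lemma give (a.14) along $t_n=\lfloor e^{\sqrt n}\rfloor$. The sum in (a.14) is nondecreasing in $t$, and $t_{n+1}/t_n\to1$. The claim follows.

The factor $\Gamma(J)\langle K_{j_m}/\hat f_{j_m},\varphi\rangle$ is bounded. By A.4, it differs from $\varphi(X_{j_1})f(X_{j_1})^{-m}$ by $o(1)$ as $j_1\to\infty$, uniformly over linked chains with $X_{j_1}$ outside a fixed strip along the boundary of $D$. Apply (a.14) with $\chi=1$, and with $\chi$ the indicator of an arbitrarily thin strip. This shows that the difference is negligible in (a.13).

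Now take $\chi(x,u)=(a(x)+u)\varphi(x)f(x)^{-m}$. The contribution of length $m$ tends to $b^{m-1}\langle a,\varphi\rangle$, and summing over $m\le k$ gives $\langle\theta^{(k)},\varphi\rangle$.

The same estimates with $\chi=1$ show that $\int_D|\theta_t|$ is almost surely bounded. Since $C(D)$ is separable, one null set serves for all $\varphi$. If $b=0$, only $m=1$ occurs in (a.13), and the argument applies for every $\delta>1$ with $\zeta=1/4$.

(ii) Let $k\varepsilon=1$. Consider the chains of length $k+1$ with entries in a block $(n,2n]$, where $n$ is a large power of $2$. They satisfy $N_i\ge1/2$ for all $i$, and $N_{k+1}\le2$.

Choose $r_1>0$ so that $K\ge K(0)/2$ on the ball of radius $r_1$. Call such a chain *tight* if $X_{j_1}\in B$ and $|X_{j_i}-X_{j_{i-1}}|\le r_1h_{j_{i-1}}$ for $2\le i\le k+1$. A tight chain has $W(J)\ge c$.

The expected number of tight chains in the block is of exact order $n^{k+1-k\delta}=1$. Its variance is bounded, by Lemma A.2 with $Z_J=c\,1(J\text{ is tight})$, $N=1/2$ and $H=1$. By the Cauchy - Schwarz inequality, the block contains a tight chain with probability at least $c$. Different blocks are independent, so almost surely infinitely many of them contain one.

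Condition on $\{X_j\}$, select one tight chain in each such block, and let $t=j_{k+1}$. All coefficients of the $y_j$ in (a.12) are nonnegative, so the coefficient of $u_{j_1}$ in $p_t$ is at least $cn$. Given also the noise up to date $n$, we therefore have $|p_t|\ge c\eta n$ with probability at least $\eta$. This event depends only on the noise up to date $2n$. By the conditional Borel - Cantelli lemma, it occurs in infinitely many blocks.

At these dates $X_t$ lies within $o(1)$ of $B$, so $|\langle K_t/\hat f_t,\varphi\rangle|\ge c$. Hence

$$\langle\theta_t,\varphi\rangle-(1-1/t)\langle\theta_{t-1},\varphi\rangle=(p_t/t)\,\langle K_t/\hat f_t,\varphi\rangle$$

does not tend to zero, and $\langle\theta_t,\varphi\rangle$ has no finite limit. □
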